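\documentclass[]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem*{remk}{Remark}

\newcommand{\CC}{\mathfrak{C}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spanof}{span}
\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{frontmatter}
\title{Norms for copulas and the three metrizable group topologies of $\Aut([0,1],m)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the $*$-product, the mutual complete dependence copulas form a group isomorphic to the group $\Aut([0,1],m)$ of measure-preserving bijections. We prove that this group has exactly three metrizable group topologies: that of the Sobolev norm, that of the $*$-norm of Ruankong, Santiwipanont and Sumetkijakan, and the discrete one. The first two are the weak and the uniform topology of ergodic theory. No separability, completeness or measurability is assumed. We then lift Sobolev convergence of arbitrary copulas to this group. It follows that the Sobolev topology is the only separable metrizable topology on the set of all copulas for which the $*$-product is jointly continuous and transposition is continuous. As an application, the norms that make the set of copulas separable and the $*$-product jointly continuous induce exactly three topologies on it.
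\end{abstract}

\end{frontmatter}

\section{Introduction}

Uniform distance is too coarse to tell dependence structures apart. Every copula, the independence copula $\Pi$ included, is a uniform limit of shuffles of Min \cite{MST}, and so the $*$-product of Darsow et al.~\cite{DNO} is not jointly continuous for this distance. Darsow and Olsen \cite{DO} therefore examined other norms, and finer modes of convergence were studied by Li et al.~\cite{LMT}, Siburg and Stoimenov \cite{SS} and Trutschnig \cite{Tr}. A norm also gives a measure of dependence, namely the distance to $\Pi$. The Sobolev norm gives the measure $\omega$ of \cite{SS}, and one of its two halves gives the coefficient $\xi$ of Dette et al.~\cite{DSS} and Chatterjee \cite{Ch}.

Ruankong, Santiwipanont and Sumetkijakan \cite{RSS} studied the group $\Inv\CC$ of invertible copulas, which are the copulas of mutually completely dependent random variables. They proved that the shuffles of Min are dense in this group for the Sobolev norm. By maximizing the Sobolev norm over all two-sided shuffles, they also obtained a second norm, the $*$-norm, whose measure of dependence has the invariance required by R\'enyi \cite{Re}. This raises the question of which other ways of measuring distance are compatible with the $*$-product.

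We shall show that, on $\Inv\CC$, the only other way is the trivial one. \emph{Every metrizable group topology on $\Inv\CC$ is the topology of the Sobolev norm, the topology of the $*$-norm, or the discrete topology} (Theorem \ref{thm:three}). Since $\Inv\CC$ is isomorphic to $\Aut([0,1],m)$, this is also a statement in ergodic theory. The classical weak and uniform topologies \cite{Ha} are the only non-discrete metrizable group topologies on the group of measure-preserving bijections.

The closest earlier results concern separable topologies on this group. Kallman \cite{Ka} proved that the weak topology is its only Polish group topology, and Glasner \cite{Gl} that no Hausdorff group topology is strictly coarser. Building on Kechris and Rosendal \cite{KR} and Kittrell and Tsankov \cite{KT}, Ben Yaacov, Berenstein and Melleray \cite{BBM} proved that every homomorphism into a separable group is weakly continuous, so that the weak topology is the only second countable Hausdorff group topology. Their argument starts by covering the group with fewer than continuum many translates of a neighborhood of the identity. This is already impossible for the uniform topology. We use instead the continuity of each single conjugation. A commutator argument shows that a non-discrete metrizable group topology is coarser than the uniform topology. If it is strictly coarser, then conjugation by a random shuffle produces almost aperiodic elements near the identity, and a category argument turns these into a weak neighborhood.

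Next we pass from the group to the set $\CC$ of all copulas. We prove that a single map $S\mapsto R*S*L$ sends $\Inv\CC$ onto $\CC$ and is open for the Sobolev norm (Theorem \ref{thm:dilation}). This gives a trichotomy for all metrics on $\CC$ that make the $*$-product jointly continuous and transposition continuous. Such a metric induces the Sobolev topology on the whole of $\CC$, or the $*$-norm topology on $\Inv\CC$, or the discrete topology on $\Inv\CC$ (Theorem \ref{thm:tri}). Among these metrics, the first case is characterized by separability, and also by the approximation theorem of \cite{RSS}. Transferring continuity from the group of units to a monoid is an idea used by Elliott et al.~\cite{EJMMMP} for monoids of maps. Other topologies on Markov operators, built from their powers, were recently considered by Chirvasitu \cite{Chi}.

Finally, we drop the condition on transposition and return to norms. The norms that make $\CC$ separable and the $*$-product jointly continuous induce only three topologies on $\CC$ (Theorem \ref{thm:norms}). They are those behind $\xi(X,Y)$, $\xi(Y,X)$ and $\omega(X,Y)$.

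The paper is organized as follows. Section 2 collects basic facts and identifies the $*$-norm on $\Inv\CC$. Section 3 treats shuffles with small support, and the classification of metrizable group topologies is completed in Section 4. Section 5 contains the lifting theorem and the characterization of the Sobolev topology. The application to norms is given in Section 6.

\section{Basics of copulas and Markov operators}

Let $m$ be Lebesgue measure on $[0,1]$, and let $\ip{\cdot}{\cdot}$ and $\norm{\cdot}_2$ be the inner product and norm of the real space $L^2(m)$. A \emph{copula} $C$ is the distribution function of a pair $(X,Y)$ with uniform margins on $[0,1]$, whose law is denoted by $\mu_C$. We write $M(x,y)=\min(x,y)$, $\Pi(x,y)=xy$, $C^T(x,y)=C(y,x)$ and
\[A*B(x,y)=\int_0^1\partial_2A(x,t)\,\partial_1B(t,y)\,dt.\]
As in \cite{ODN}, we identify $C$ with the Markov operator $Cf(x)=E[f(Y)\mid X=x]$, a contraction of $L^2(m)$. The $*$-product then becomes composition, $C^T$ the adjoint, $M$ the identity and $\Pi$ the projection onto the constants. For $A\in\spanof\CC$ put
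\[\norm{A}_{(i)}^2=\int_0^1\!\!\int_0^1(\partial_iA)^2\,dx\,dy\quad(i=1,2),\qquad \norm{A}^2=\norm{A}_{(1)}^2+\norm{A}_{(2)}^2.\]
Then $\norm{\cdot}$ is the \emph{Sobolev norm}. The measures mentioned above are $\xi(X,Y)=6\norm{C-\Pi}_{(1)}^2$ and $\omega(X,Y)=\sqrt3\norm{C-\Pi}$.

The following well-known facts \cite{MST,ODN,Tr} will be used freely.
\begin{enumerate}
\item Uniform convergence of copulas is weak operator convergence. For this convergence $\CC$ is compact and the shuffles of Min are dense.
\item $\norm{C_n-C}_{(1)}\to0$ if and only if $C_n\to C$ strongly, and $\norm{C_n-C}_{(2)}\to0$ if and only if $C_n^T\to C^T$ strongly. In particular, each of the three norms makes $\CC$ separable and $*$ jointly continuous on $\CC$.
\item Contractions that converge weakly to an isometry converge strongly. Hence uniform convergence to an invertible copula implies Sobolev convergence.
\end{enumerate}

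Let $G=\Aut([0,1],m)$ be the group of measure-preserving Borel bijections of $[0,1]$ modulo null sets, with identity $e$. For $g\in G$ let $C_g$ be the copula of $(g(U),U)$, where $U$ is uniform. Then $g\mapsto C_g$ is an isomorphism of $G$ onto the group $\Inv\CC$ of invertible copulas, $C_g^T=C_{g^{-1}}$, and $\Inv\CC$ is the set of copulas with unit Sobolev norm; see \cite{DNO,SS,RSS}. The \emph{shuffles of Min} are the $C_g$ for which $g$ has the form $\pm x+c$ on each interval of a finite partition. Following \cite{RSS}, the \emph{$*$-norm} is
\[\norm{A}_*=\sup_{S,S'\in\Inv\CC}\norm{S*A*S'}.\]

Put $\supp g=\set{x\colon gx\ne x}$ and $G_A=\set{g\in G\colon\supp g\subseteq A}$. Recall that two Borel sets of equal measure are isomorphic as measure spaces. Also, every non-null subset of $\supp g$ contains a non-null set $B$ with $gB\cap B=\emptyset$.

By fact 2, the Sobolev norm induces on $G$ the \emph{weak topology}. If $\mathcal P_n$ is the partition into $2^n$ dyadic intervals, a base of this topology at $e$ consists of the sets
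\begin{equation}\label{eq:weak}
\Bigl\{g\in G\colon \sum_{Q\in\mathcal P_n}m(Q\setminus g^{-1}Q)<\delta\Bigr\},\qquad n\ge0,\ \delta>0.
\end{equation}
The \emph{uniform topology} on $G$, not to be confused with uniform convergence of copulas, is given by the bi-invariant metric $d_u(g,h)=m\set{x\colon gx\neq hx}$. It is the topology of the $*$-norm, as the next lemma shows.

\begin{lem}\label{lem:star}
For all $g,h\in G$, $\ \frac13\,d_u(g,h)\le\norm{C_g-C_h}_*^2\le2\,d_u(g,h)$.
\end{lem}
\begin{proof}
The derivatives $\partial_1C_g$ and $\partial_2C_g$ are the indicators of $\set{g^{-1}x\le y}$ and $\set{gy\le x}$. Hence
\[\norm{C_g-C_h}^2=\int\abs{g-h}dm+\int\abs{g^{-1}-h^{-1}}dm\le 2\,d_u(g,h),\]
and the upper bound follows from the bi-invariance of $d_u$.

For the lower bound we may take $h=e$. Let $A$ be maximal, modulo null sets, subject to $gA\cap A=\emptyset$. Then $\supp g\subseteq g^{-1}A\cup A\cup gA$, so $a=m(A)$ satisfies $d_u(g,e)/3\le a\le 1/2$. After a conjugation, $A=[0,a]$ and $gA=[1-a,1]$. Each of the two integrals is now at least $a(1-a)\geq a/2$.
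\end{proof}

\section{Shuffles with small support}

In this section and the next, $\tau$ is a metrizable group topology on $G$, and $V_1\supseteq V_2\supseteq\cdots$ is a base of symmetric $\tau$-neighborhoods of $e$. A sequence is called \emph{null} if it converges to $e$ in $\tau$. Termwise products and inverses of null sequences are null, and so is $(hg_nh^{-1})$ whenever $(g_n)$ is null and $h$ is fixed. We write $[a,b]=aba^{-1}b^{-1}$.

\begin{lem}\label{lem:local}
If $\tau$ is not discrete and $m(A)>0$, then every $V_j$ contains an element of $G_A\setminus\set{e}$.
\end{lem}
\begin{proof}
Take a null sequence with all $g_n\ne e$, and let $\varepsilon>0$. The Borel sets modulo null sets form a complete metric space under $m(B\triangle B')$. In this space the $g_n$-invariant sets form a closed set with empty interior. Indeed, there are arbitrarily small non-null sets $D$ with $g_nD\cap D=\emptyset$, and $B\triangle D$ is not invariant if $B$ is. By Baire's theorem there is a set $B$ with $0<m(B)<\varepsilon$ and $g_nB\neq B$ for all $n$.

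Choose $h$ with $\supp h=B$. It commutes with no $g_n$. So $[g_n,h]$ is a null sequence of elements different from $e$, whose supports have measure less than $2\varepsilon$.

Since $\varepsilon$ is arbitrary, we can pick $u_j\in V_j\setminus\set e$ with $m(\supp u_j)\le2^{-j}m(A)$. Some $c\in G$ maps $\bigcup_j\supp u_j$ into $A$, and $(cu_jc^{-1})$ is a null sequence in $G_A\setminus\set e$.
\end{proof}

We need one algebraic fact, which applies equally to each group $G_B$.

\begin{thm}[Ryzhikov \cite{Ry}]\label{thm:Ry}
Every element of $G$ is a product of at most three involutions.
\end{thm}

The next proof adapts the diagonal argument of Dixon, Neumann and Thomas \cite{DNT}, which also underlies \cite{KT}.

\begin{lem}\label{lem:GB}
Suppose that $\tau$ is not discrete. For every $j$ and every non-null set $D$, there is a non-null set $B\subseteq D$ with $G_B\subseteq V_j$.
\end{lem}
\begin{proof}
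Let $V$ be a symmetric neighborhood of $e$ with $V^{12}\subseteq V_j$. Choose disjoint non-null sets $A_1,A_2,\ldots\subseteq D$ and, by Lemma \ref{lem:local}, elements $g_i\in V_i\cap G_{A_i}$ different from $e$. Suppose that for each $i$ there is $h_i\in G_{A_i}$ with $h_ig_ih_i^{-1}\notin V$. Let $h$ be equal to $h_i$ on $A_i$ and to the identity elsewhere. Then the null sequence $hg_ih^{-1}=h_ig_ih_i^{-1}$ never enters $V$, which is absurd. So for some $i$ all $G_{A_i}$-conjugates of $g=g_i$, and hence of $g^{-1}$, lie in $V$.

Take a non-null set $B\subseteq A_i$ with $gB\cap B=\emptyset$, and let $a,b\in G_B$. The element $ga^{-1}g^{-1}$ is supported in $gB$, so it commutes with $a$ and $b$. Therefore $[a,b]=[[a,g],b]$. The right side is a product of four $G_B$-conjugates of $g^{\pm1}$, so $[a,b]\in V^4$.

Every involution $t\in G_B$ is such a commutator. To see this, split $\supp t$ into two $t$-invariant sets of equal measure and write $t=t't''$ accordingly. Then $t''=ct'c^{-1}$ for some $c\in G_B$, and $t=[t',c]$. Theorem \ref{thm:Ry} now gives $G_B\subseteq V^{12}$.
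\end{proof}

\begin{thm}\label{thm:small}
Every non-discrete metrizable group topology on $G$ is coarser than or equal to the uniform topology.
\end{thm}
\begin{proof}
By Lemma \ref{lem:GB} there are non-null sets $B_1\supseteq B_2\supseteq\cdots$ with $G_{B_j}\subseteq V_j$. It suffices to show that every sequence with $d_u(f_n,e)\to0$ has a null subsequence. Choose the subsequence so that $D_j=\bigcup_{i\ge j}\supp f_{n_i}$ satisfies $m(D_j)\le m(B_j)$ for all $j$.

A single element of $G$ carries any given decreasing sequence of Borel sets onto a sequence of intervals with left endpoint $0$: map the successive differences, and the intersection, onto the corresponding intervals. Applying this to $(D_j)$ and to $(B_j)$, we obtain $h\in G$ with $hD_j\subseteq B_j$ for all $j$. Then $hf_{n_j}h^{-1}\in V_j$, so $(f_{n_j})$ is null.
\end{proof}

\section{Group topologies on the copulas with unit Sobolev norm}

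It remains to study topologies having a null sequence whose supports do not shrink. Throughout this section, binary expansion identifies $([0,1],m)$ with $\Omega=\set{0,1}^{\mathbb N}$, and $\mathcal P_n$ with the set of cylinders of length $n$. Elements of $G$ are represented by Borel bijections of $\Omega$. For $r\geq1$ put
\[p_r(g)=m\set{x\colon g^jx=x\text{ for some }1\le j\le r}.\]
Thus $p_1(g)=1-d_u(g,e)$, and $g$ is \emph{aperiodic} if $p_r(g)=0$ for all $r$.

Let $\Gamma$ be the compact group of homeomorphisms of $\Omega$ that permute the members of each $\mathcal P_n$, and let $\nu$ be its Haar probability measure. These maps preserve $m$. For each $x$, the point $h^{-1}x$ has law $m$ when $h$ has law $\nu$. The following lemma is in the spirit of the freeness results for random and generic elements in \cite{Ab,To}.

\begin{lem}\label{lem:random}
Let $g\in G$ and put $w_h=g\,hgh^{-1}$ for $h\in\Gamma$. Then
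\begin{enumerate}
\item $\int_\Gamma p_1(w_h)\,d\nu(h)=p_1(g)^2$;
\item for $\nu$-a.e.~$h$, $\ p_r(w_h)\le 2r\,p_1(g)$ for all $r$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix $x\in\Omega$ and write $b=hgh^{-1}$. Define $z_0=x$, and let $z_l=bz_{l-1}$ for odd $l$ and $z_l=gz_{l-1}$ for even $l\geq2$. Thus $z_{2j}=w_h^jx$. We claim that for a.e.~$h$, the first repetition in this sequence, if there is one, has the form $z_l=z_{l-1}$.

If the first repetition has another form, then $h$ belongs to one of the countably many Borel sets
\[H=\set{h\colon z_0,\dots,z_{l-2}\notin Q,\ z_{l-1}\in Q,\ z_l=z_i},\]
where $0\le i\le l-2$ and $Q$ is a cylinder. Let $\Lambda\subseteq\Gamma$ consist of the maps that are the identity outside $Q$ and, on $Q$, add a fixed sequence modulo $2$ to the digits not prescribed by $Q$. This is an infinite group acting freely on $Q$.

Let $h\in H$ and $c\in\Lambda\setminus\set e$. Let $(z_k')$ be the sequence belonging to $ch$, for which $b$ is replaced by $cbc^{-1}$. Since $c$ fixes $z_0,\dots,z_{l-2}$, induction gives $z'_k=z_k$ for $k\le l-2$. If $l$ is even, then $z'_{l-1}=cz_{l-1}\ne z_{l-1}$, and so $z'_l\ne z_l=z_i'$. If $l$ is odd, then $z'_{l-1}=z_{l-1}$, and $z'_l=z_i'$ would give
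\[bc^{-1}z_{l-1}=c^{-1}z_i=z_i=bz_{l-1},\]
although $c$ moves $z_{l-1}$. In both cases $ch\notin H$. The translates $cH$, $c\in\Lambda$, are therefore disjoint. So $\nu(H)=0$, and the claim follows.

By the claim, $w_hx=x$ holds, up to a $\nu$-null set, exactly when $gx=x$ and $bx=x$. The event $bx=x$ has probability $p_1(g)$, and integrating over $x$ gives 1.

By Fubini's theorem, for a.e.~$h$ the claim holds at a.e.~$x$. For such $h$ and $x$, if $w_h^jx=x$ with $1\le j\le r$, then $z_l=z_{l-1}$ for some $l\le2r$. For fixed $h$ the map $x\mapsto z_{l-1}$ preserves $m$. So each of these $2r$ conditions defines a set of measure $p_1(g)$, which gives 2.
\end{proof}

\begin{lem}\label{lem:aper}
Suppose that some null sequence does not converge to $e$ in $d_u$. Then there is a null sequence $(w_n)$ with $p_r(w_n)\to0$ for every $r$.
\end{lem}
\begin{proof}
Let $\theta=\sup_j\inf_{g\in V_j}p_1(g)$. By hypothesis $\theta<1$. Every null sequence $(f_n)$ satisfies $\liminf p_1(f_n)\ge\theta$, and there is a null sequence $(g_n)$ with $p_1(g_n)\to\theta$. For every $h\in\Gamma$ the sequence $(g_nhg_nh^{-1})$ is null. Hence, by Fatou's lemma and Lemma \ref{lem:random}(1),
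\[\theta\le\int_\Gamma\liminf_n p_1(g_nhg_nh^{-1})\,d\nu(h)\le\theta^2.\]
So $\theta=0$. Now take $w_n=g_nhg_nh^{-1}$, where $h$ satisfies Lemma \ref{lem:random}(2) for all the $g_n$.
\end{proof}

Let $K\subseteq G$ be the group of measure-preserving homeomorphisms of $\Omega$. It is a Polish group in its own topology, which has as a base at $e$ the open subgroups
\[K_n=\set{k\in K\colon kQ=Q\text{ for all }Q\in\mathcal P_n}.\]
The words open, meager and comeager, when applied to subsets of $K$, refer to this topology. The next lemma is a Cantor space form of the Lusin theorem for measure-preserving homeomorphisms (see \cite{AP}), and we include its proof.

\begin{lem}\label{lem:lusin}
If $g\in G$ preserves each member of $\mathcal P_n$, then $g$ is a $d_u$-limit of elements of $K_n$. In particular, $K$ is $d_u$-dense in $G$.
\end{lem}
\begin{proof}
Each cylinder is a copy of $\Omega$, so it suffices to treat $n=0$. Let $\varepsilon>0$, and let $F_0$ be compact and nowhere dense with $m(F_0)>1-\varepsilon/2$. By Lusin's theorem, $g$ is continuous on a compact set $F\subseteq F_0\cap g^{-1}F_0$ with $m(F)>1-\varepsilon$. So $g$ is a homeomorphism between the nowhere dense compact sets $F$ and $gF$.

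Call a pair $(A,B)$ of nonempty clopen sets \emph{matched} if $m(A)=m(B)$ and $g(A\cap F)=B\cap gF$. Let $(A,B)$ be matched and split $A$ into nonempty clopen sets $A_1$ and $A_2$. The sets $g(A_i\cap F)$ are disjoint compact subsets of $B$. They have measure strictly less than $m(A_i)$, because $F$ is nowhere dense. They therefore have disjoint clopen neighborhoods in $B$ of measure less than $m(A_i)$. Distributing the rest of $B$ in small cylinders, we split $B$ into $B_1$ and $B_2$ so that both pairs $(A_i,B_i)$ are matched. The same holds with the roles of $A$ and $B$ reversed.

Start from $(\Omega,\Omega)$ and refine alternately on the two sides. This gives refining sequences of clopen partitions, matched in pairs, whose meshes tend to $0$. They define a homeomorphism $k$ with $kA=B$ for all the pairs. It preserves $m$ and agrees with $g$ on $F$.
\end{proof}

\begin{prop}\label{prop:nonmeager}
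If $\tau$ is strictly coarser than the uniform topology, then $V\cap K$ is non-meager for every $\tau$-neighborhood $V$ of $e$.
\end{prop}
\begin{proof}
First, the aperiodic elements are comeager in $K$. For each $r$, the elements having no point of period at most $r$ form an open set, by compactness. This set is dense, since each coset $kK_n$ contains a map which, for some large $l$, permutes the words formed by the first $l$ digits and applies the odometer to the remaining digits.

Suppose that $V\cap K$ lies in a meager $F_\sigma$ set $F$. For each $h\in K$, the set of $k\in K$ with $hkh^{-1}\in F$ is meager. By the Kuratowski--Ulam theorem, there is an aperiodic $k\in K$ for which
\[H=\set{h\in K\colon hkh^{-1}\in F}\]
is meager.

Take $(w_n)$ from Lemma \ref{lem:aper}. Let $D_n$ consist of the lexicographically least points of the finite orbits of $w_n$. Since $m(D_n)\le p_r(w_n)+1/r$ for every $r$, we have $m(D_n)\to0$. Let $t_n\in G_{D_n}$ be aperiodic on $D_n$. The first return map of $w_nt_n$ to $D_n$ is $t_n$, so $w_nt_n$ is aperiodic. By Rokhlin's tower lemma, the conjugacy class of any aperiodic element is $d_u$-dense in the set of aperiodic elements; see \cite[Section 2]{Ke}. Together with Lemma \ref{lem:lusin}, this gives $c_n\in K$ with $d_u(c_nkc_n^{-1},w_n)\to0$.

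As $\tau$ is coarser than the uniform topology, $(c_nkc_n^{-1})$ is null. So each $h\in K$ satisfies $hc_nk(hc_n)^{-1}\in V$ for large $n$. This means that $K=\bigcup_nHc_n^{-1}$, contrary to Baire's theorem.
\end{proof}

We quote three results that will complete the argument.

\begin{thm}\label{thm:quoted}
The following statements hold.
\begin{enumerate}
\item \textup{(Kechris and Rosendal \cite{KR})} For each $j\geq 1$, the action of $K$ on $K^j$ by simultaneous conjugation has a comeager orbit.
\item \textup{(Effros \cite{Ef})} If a Polish group $Z$ acts continuously on a Polish space and the orbit of $b$ is non-meager, then $c\mapsto c\cdot b$ is an open map of $Z$ onto this orbit.
\item \textup{(Glasner \cite{Gl})} No Hausdorff group topology on $G$ is strictly coarser than the weak topology.
\end{enumerate}
\end{thm}

The members of the orbits in statement 1, and the empty tuple, are called \emph{generic}. The inductive step below is modeled on \cite[Lemmas 6.6 and 6.7]{KR}.

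\begin{prop}\label{prop:Kn}
Suppose that $V\cap K$ is non-meager for every $\tau$-neighborhood $V$ of $e$. Then every $\tau$-neighborhood of $e$ contains some $K_n$.
\end{prop}
\begin{proof}
For each $j$ there is an open set $O_j\subseteq K$ containing $e$ such that $V_j$ is non-meager in every nonempty open subset of $O_j$. Indeed, take a symmetric neighborhood $V'$ with $V'V'\subseteq V_j$. Being non-meager, $V'\cap K$ is non-meager in every nonempty open subset of some nonempty open set $O$. Pick $v\in V'\cap O$ and put $O_j=v^{-1}O$.

Let $V$ be a symmetric $\tau$-neighborhood of $e$ and put $B=K\setminus V$. It suffices to show that $B\cap K_n$ is meager for some $n$. For then $kV\cap V\ne\emptyset$ for all $k\in K_n$, and so $K_n\subseteq V^2$.

Suppose that $B\cap K_n$ is non-meager for all $n$. Fix a complete compatible metric $\rho$ on $K$ and put $h_0=e$. We construct $a_j\in V_j\cap K$ and $h_j\in K$ such that $(a_1,\dots,a_j)$ is generic,
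\[\rho(h_j,h_{j-1})<2^{-j},\qquad\text{and}\qquad h_ja_ih_j^{-1}=h_ia_ih_i^{-1}\in B\quad(1\le i\le j).\]
Assume this done up to $j-1$. Let $Z$ be the centralizer of $a_1,\dots,a_{j-1}$ in $K$, and let $\Sigma$ be the set of $b\in K$ for which $(a_1,\dots,a_{j-1},b)$ is generic. By the Kuratowski--Ulam theorem, the corresponding set is comeager for some generic $(j-1)$-tuple. By conjugation it is comeager for all of them, so $\Sigma$ is comeager. It is a single orbit of $Z$, because any two generic $j$-tuples are conjugate.

The set $h_{j-1}O_jh_{j-1}^{-1}$ contains some $K_n$, so we can choose
\[b\in\Sigma\cap O_j\cap h_{j-1}^{-1}Bh_{j-1}.\]
By Effros' theorem, the set $\set{c^{-1}bc\colon c\in Z,\ \rho(h_{j-1}c,h_{j-1})<2^{-j}}$ contains $\Sigma\cap O'$ for some open $O'$ with $b\in O'\subseteq O_j$. It therefore contains a point $a_j=c^{-1}bc$ of $V_j$. Putting $h_j=h_{j-1}c$ completes the step.

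Let $h$ be the limit of $(h_j)$ in $K$. Then $ha_ih^{-1}=h_ia_ih_i^{-1}\notin V$ for every $i$. This is impossible, since $(a_i)$ is null.
\end{proof}

\begin{thm}\label{thm:three}
The group $\Inv\CC\cong\Aut([0,1],m)$ has exactly three metrizable group topologies:
\begin{enumerate}
\item the topology of the Sobolev norm, i.e.~the weak topology;
\item the topology of the $*$-norm, i.e.~the uniform topology;
\item the discrete topology.
\end{enumerate}
\end{thm}
\begin{proof}
The three topologies are distinct. The uniform topology is not discrete, and the map $\sigma_n$ that flips the $n$th digit tends to $e$ weakly, while $d_u(\sigma_n,e)=1$.

Let $\tau$ be neither discrete nor uniform. By Theorem \ref{thm:small}, it is strictly coarser than the uniform topology. Let $V$ be a $\tau$-neighborhood of $e$. It contains a ball $\set{g\colon d_u(g,e)<\delta}$ and, by Propositions \ref{prop:nonmeager} and \ref{prop:Kn}, some $K_n$.

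Let $g$ belong to the set \eqref{eq:weak}. For each $Q\in\mathcal P_n$, redefine $g$ on $Q\setminus g^{-1}Q$ so that it maps this set onto $Q\setminus gQ$, which has the same measure. The new element of $G$ preserves each $Q$ and is at $d_u$-distance less than $\delta$ from $g$. By Lemma \ref{lem:lusin}, $d_u(g,k)<\delta$ for some $k\in K_n$. So $g=k(k^{-1}g)\in V^2$.

Thus $\tau$ is coarser than or equal to the weak topology, and Theorem \ref{thm:quoted}(3) gives equality.
\end{proof}

The $*$-norm was constructed in \cite{RSS} so that shuffling would be isometric. On invertible copulas, it is essentially the only non-discrete metric with this property.

\begin{cor}
Let $d$ be a non-discrete metric on $\Inv\CC$ that is invariant under left and right multiplication. Then $d$ is uniformly equivalent to the metric of the $*$-norm.
\end{cor}
\begin{proof}
A bi-invariant metric defines a group topology. This is not the weak topology, because the flips $\sigma_n$ are mutually conjugate and hence at a constant distance from $e$. So it is the uniform topology. Two invariant metrics with the same topology are uniformly equivalent.
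\end{proof}

The theorem does not extend to all Hausdorff group topologies.

\begin{exam}
For each Borel function $\varphi\colon[0,1]\to[0,\infty)$, let $O_\varphi$ be the set of $g\in G$ with $\int_{\supp g}\varphi\,dm<1$. These sets are symmetric, and
\[O_{\varphi+\psi}\subseteq O_\varphi\cap O_\psi,\qquad O_{2\varphi}O_{2\varphi}\subseteq O_\varphi,\qquad hO_\varphi h^{-1}=O_{\varphi\circ h^{-1}}.\]
So they form a base at $e$ of a group topology. It is not discrete, since each $\varphi$ is bounded on a non-null set. Constant functions show that it is finer than the uniform topology, and $\varphi(x)=1/x$ for $x>0$ shows that it is strictly finer.
\end{exam}

\section{Lifting copulas and a characterization of the Sobolev topology}

Let $\alpha(x)$ and $\beta(x)$ be the numbers formed by the odd and the even binary digits of $x$. Then $(\alpha,\beta)$ is an isomorphism of $([0,1],m)$ onto $([0,1]^2,m^2)$. Let $L$ be the copula of $(U,\alpha(U))$, so that $Lf=f\circ\alpha$, and let $R=L^T$. Then $R*C_g*L$ is the copula of $(\alpha(gU),\alpha(U))$.

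It is classical that every Markov operator arises in this way from an invertible one. We need to know that the invertible operator can be made to follow a convergent sequence. The tool is the following result.

\begin{thm}[Rokhlin \cite{Ro}]\label{thm:Ro}
Let $Z$ be a random vector on a standard probability space, and suppose that the conditional measures given $Z$ are almost surely non-atomic. Then there is a uniform random variable $\zeta$, independent of $Z$, such that $(Z,\zeta)$ is one-to-one outside a null set.
\end{thm}

\begin{thm}\label{thm:dilation}
Every copula has the form $C=R*C_g*L$ with $g\in G$. For any such $g$ and any copulas with $\norm{C_n-C}\to0$, there are $g_n\in G$ with
\[C_n=R*C_{g_n}*L\qquad\text{and}\qquad\norm{C_{g_n}-C_g}\to0.\]
\end{thm}
\begin{proof}
Call a random vector $(X,X',Y,Y')$ on a standard probability space a \emph{lift} of $C$ if $(X,Y)$ has law $\mu_C$ and both $(X,X')$ and $(Y,Y')$ are isomorphisms onto $([0,1]^2,m^2)$. A lift determines $g\in G$ through
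\[U=(\alpha,\beta)^{-1}(Y,Y'),\qquad gU=(\alpha,\beta)^{-1}(X,X').\]
Then $C=R*C_g*L$, and every $g$ with this property comes from a lift. Lifts exist: apply Theorem \ref{thm:Ro} to each of the first two coordinates of $([0,1]^3,\mu_C\otimes m)$.

Let $(X,X',Y,Y')$ be a lift that determines the given $g$. It suffices to find lifts of $C_n$ that converge to it in law. Indeed, $(\alpha,\beta)^{-1}$ is continuous almost everywhere, so $C_{g_n}\to C_g$ uniformly, and hence in the Sobolev norm.

Fix an integer $k\geq1$ and put $I=\lceil kX'\rceil$ and $J=\lceil kY'\rceil$. Let $p_{ij}(X,Y)=P(I=i,J=j\mid X,Y)$ for $1\le i,j\le k$. Choose continuous functions $q_{ij}\ge0$ on $[0,1]^2$ with
\[\sum_{i,j}q_{ij}=1\qquad\text{and}\qquad\sum_{i,j}\int\abs{p_{ij}-q_{ij}}d\mu_C<\frac1k.\]
On $([0,1]^6,\mu_{C_n}\otimes m^4)$, call the first two coordinates $X_n$ and $Y_n$. Use the third to draw $(\tilde I_n,\tilde J_n)$ with conditional probabilities $q_{ij}(X_n,Y_n)$. As $q_{ij}$ is continuous, $(X_n,\tilde I_n,Y_n,\tilde J_n)$ converges in law. The limit is within total variation distance $1/k$ of the law of $(X,I,Y,J)$.

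For every continuous $\phi$ on $[0,1]^2$,
\[E[\phi(X_n,Y_n)\mid X_n=\cdot\,]\to E[\phi(X,Y)\mid X=\cdot\,]\quad\text{in }L^1(m).\]
For products $\phi_1(x)\phi_2(y)$ this is the strong convergence $C_n\to C$, and the Stone--Weierstrass theorem gives the general case. Put $\pi_{n,i}(x)=P(\tilde I_n=i\mid X_n=x)$. Since $I$ is uniform and independent of $X$, it follows that
\[\limsup_{n\to\infty}\sum_i\int\abs{\pi_{n,i}-1/k}dm<\frac1k.\]

We now correct $\tilde I_n$ by a maximal coupling, as in Berbee's lemma \cite{Be}. Using the fourth coordinate, keep the value $i$ with probability $\min(1,1/(k\pi_{n,i}(X_n)))$. Otherwise draw a new value $l$ with probability proportional to $(1/k-\pi_{n,l}(X_n))_+$. The result $I_n$ is uniform on $\set{1,\dots,k}$ and independent of $X_n$, and $P(I_n\neq\tilde I_n)<1/k$ for large $n$. Since $C_n^T\to C^T$ strongly as well, the fifth coordinate yields in the same way a uniform $J_n$, independent of $Y_n$, with $P(J_n\ne\tilde J_n)<1/k$ for large $n$.

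The sixth coordinate is unused. So Theorem \ref{thm:Ro} applies to $(X_n,I_n)$ and to $(Y_n,J_n)$, and gives uniform variables $\zeta_n$ and $\eta_n$. Put $X_n'=(I_n-\zeta_n)/k$ and $Y_n'=(J_n-\eta_n)/k$. Then $(X_n,X_n',Y_n,Y_n')$ is a lift of $C_n$.

Compare its law with that of $(X,X',Y,Y')$ in the Wasserstein distance for the maximum metric of $[0,1]^4$. The two roundings, the two corrections and the passage from $p$ to $q$ each cost at most $1/k$. So the upper limit of the distance is at most $5/k$. Letting $k$ tend to infinity slowly enough with $n$ completes the proof.
\end{proof}

Let $E_k$ be the copula whose operator is the conditional expectation given $\mathcal P_k$. Then $\norm{E_k-M}\to0$. For bounded functions $v,u$ with mean zero, let $v\otimes u$ be the operator $f\mapsto\ip fu v$. If $\abs u,\abs v\le1$, then $\Pi+v\otimes u$ is the copula with density $1+v(x)u(y)$. If such functions $u_n$ and $v_n$ both tend weakly to $0$, then $\Pi+v_n\otimes u_n\to\Pi$ in the Sobolev norm.

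\begin{lem}\label{lem:between}
Let $\tau$ be a metrizable topology on $\CC$ for which $*$ is jointly continuous. Suppose that its restriction to $\Inv\CC$ is coarser than or equal to the Sobolev topology. Then
\begin{enumerate}
\item Sobolev convergence in $\CC$ implies $\tau$-convergence;
\item $\tau$-convergence implies uniform convergence;
\item for at least one $i\in\set{1,2}$, $\tau$-convergence implies convergence in $\norm{\cdot}_{(i)}$.
\end{enumerate}
\end{lem}
\begin{proof}
1. This follows from Theorem \ref{thm:dilation} and the $\tau$-continuity of $*$.

2. Let $C_n\to C$ in $\tau$, and let a subsequence converge uniformly to $C'$. Along it, $E_k*C_n*E_k\to E_k*C'*E_k$ within a finite-dimensional space, hence in the Sobolev norm, and hence in $\tau$. So $E_k*C'*E_k=E_k*C*E_k$ for all $k$, and $C'=C$. The assertion follows by compactness.

3. Suppose not. Then there are $\tau$-convergent sequences $A_n\to A$ and $B_n\to B$ such that neither $A_n^T\to A^T$ nor $B_n\to B$ holds strongly. After passing to subsequences, there are functions $\varphi,\psi$ with mean zero, bounded by $1/2$, for which
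\begin{equation}\label{eq:escape}
v_n=(A_n^T-A^T)\varphi\quad\text{satisfies}\quad\norm{v_n}_2^2\to a>0,
\end{equation}
and $u_n=(B_n-B)\psi$ satisfies $\norm{u_n}_2^2\to b>0$. The functions $u_n$ and $v_n$ have mean zero, are bounded by $1$, and tend weakly to $0$ by statement 2. By statement 1, $D_n=\Pi+v_n\otimes u_n\to\Pi$ in $\tau$. Therefore $A_n*D_n*B_n\to\Pi$ in $\tau$, and so weakly. But $\ip{\Pi\psi}{\varphi}=0$, whereas
\[\ip{(A_n*D_n*B_n)\psi}{\varphi}=\ip{B_n\psi}{u_n}\ip{v_n}{A_n^T\varphi}\to ab>0.\qedhere\]
\end{proof}

\begin{defn}
A metric on $\CC$ is \emph{compatible} if it makes the $*$-product jointly continuous and transposition continuous.
\end{defn}

\begin{thm}\label{thm:tri}
For a compatible metric $d$ on $\CC$, exactly one of the following holds:
\begin{enumerate}
\item $d$ induces the Sobolev topology on all of $\CC$;
\item $d$ induces the topology of the $*$-norm on $\Inv\CC$;
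\item $d$ induces the discrete topology on $\Inv\CC$.
\end{enumerate}
\end{thm}
\begin{proof}
Inversion in $\Inv\CC$ is transposition, so $d$ induces a group topology there. If statements 2 and 3 fail, this is the Sobolev topology, by Theorem \ref{thm:three}. By Lemma \ref{lem:between}, Sobolev convergence in $\CC$ implies $d$-convergence, which implies convergence in one of the norms $\norm\cdot_{(i)}$. Since transposition is $d$-continuous, $d$-convergence implies convergence in both.
\end{proof}

Consequently, the approximation theorem of \cite{RSS} has a converse.

\begin{cor}\label{cor:char}
For a compatible metric $d$ on $\CC$, the following are equivalent:
\begin{enumerate}
\item $d$ induces the Sobolev topology on $\CC$;
\item $(\CC,d)$ is separable;
\item every copula in $\Inv\CC$ is a $d$-limit of shuffles of Min.
\end{enumerate}
\end{cor}
\begin{proof}
The Sobolev topology is separable, and it has property 3 by \cite[Theorem 3.4]{RSS}. By Theorem \ref{thm:tri}, it remains to check that $(G,d_u)$ has neither property. The rotations $x\mapsto x+t \pmod 1$, $0\le t<1$, are at mutual distance $1$, so it is not separable. Next, let $g$ flip all even binary digits. Then $g(x)-x$ determines the even digits of $x$, and $g(x)+x$ determines the odd ones. So each set $\set{x\colon g(x)=\pm x+c}$ is null, and $g$ is at distance $1$ from every shuffle of Min.
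\end{proof}

\begin{exam}
Each case of Theorem \ref{thm:tri} is realized by a norm that underlies a known measure of dependence. The Sobolev norm realizes the first.

The $*$-norm realizes the second. It is invariant under transposition \cite{RSS}. To see that $*$ is jointly continuous, let $A\in\spanof\CC$, $C\in\CC$ and $S,S'\in\Inv\CC$, and let shuffles of Min $S_n$ tend uniformly to $C$. Then $S*S_n*A*S'\to S*C*A*S'$ weakly. The Sobolev norm is lower semicontinuous along weakly convergent sequences, by Fatou's lemma and the identity $\norm{D}_{(1)}^2=\int_0^1\norm{D\chi_{[0,y]}}_2^2dy$. Hence $\norm{C*A}_*\le\norm A_*$. By transposition $\norm{A*C}_*\le\norm A_*$ too, and joint continuity follows.

The operator norm $\norm\cdot_{\mathrm{op}}$ on $L^2(m)$, for which $\norm{C-\Pi}_{\mathrm{op}}$ is the maximal correlation coefficient, realizes the third. If $g\neq e$, the indicator of a non-null set $B$ with $gB\cap B=\emptyset$ shows that $\norm{C_g-M}_{\mathrm{op}}\ge\sqrt2$.
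\end{exam}

\begin{remk}
In its last two cases, Theorem \ref{thm:tri} makes no assertion about the topology outside $\Inv\CC$. For instance, the operator norm and the discrete metric both belong to the third case.
\end{remk}

\section{An application: separable norms for copulas}

Directed measures of dependence such as $\xi$ come from norms for which transposition is not continuous. To include them, we first extend the automatic continuity theorem of \cite{BBM} from the group to the monoid of all copulas.

\begin{thm}\label{thm:auto}
Let $\mathcal S$ be a separable metrizable semigroup with jointly continuous multiplication. Then every homomorphism $\Phi\colon(\CC,*)\to\mathcal S$ is continuous for the Sobolev norm.
\end{thm}
\begin{proof}
Embed $G$ in $G\times\mathcal S\times\mathcal S$ by $g\mapsto(g,\Phi(C_g),\Phi(C_g^T))$, where the first factor has the weak topology. This induces a separable metrizable group topology on $G$. By Theorem \ref{thm:three}, or by \cite{BBM}, it is the weak topology. So $\Phi$ is continuous on $\Inv\CC$. If $\norm{C_n-C}\to0$, Theorem \ref{thm:dilation} gives
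\[\Phi(C_n)=\Phi(R)\Phi(C_{g_n})\Phi(L)\to\Phi(R)\Phi(C_g)\Phi(L)=\Phi(C).\qedhere\]
\end{proof}

Below, $\epsilon_n$ is the $n$th Rademacher function.

\begin{thm}\label{thm:norms}
Let $N$ be a norm on $\spanof\CC$ for which $\CC$ is separable and $*$ is jointly continuous on $\CC$. Then $N$ induces on $\CC$ the same topology as exactly one of $\norm\cdot_{(1)}$, $\norm\cdot_{(2)}$ and the Sobolev norm.
\end{thm}
\begin{proof}
The copulas $\Pi+\epsilon_1\otimes\epsilon_n$ tend to $\Pi$ in $\norm\cdot_{(1)}$ but not in $\norm\cdot_{(2)}$. Together with their transposes, they show that the three topologies are distinct.

Let $\tau$ be the topology of $N$ on $\CC$. By Theorem \ref{thm:auto} applied to the identity map, Lemma \ref{lem:between} holds for $\tau$. Replacing $N(A)$ by $N(A^T)$ if necessary, we may assume that $\tau$-convergence implies convergence in $\norm\cdot_{(1)}$. Suppose that $\tau$ is not the Sobolev topology. We must show that convergence in $\norm\cdot_{(1)}$ implies $\tau$-convergence.

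As in \eqref{eq:escape}, there are a $\tau$-convergent sequence $A_n\to A$ and a function $\varphi$ for which $v_n=(A_n^T-A^T)\varphi$ tends weakly to $0$ and $\norm{v_n}_2^2\to a>0$. Let $f$ and $u_n$ have mean zero and be bounded by $1$, with $u_n\to0$ weakly. Then, in $\tau$,
\[\Pi+\ip{v_n}{A_n^T\varphi}\,f\otimes u_n=(\Pi+f\otimes\varphi)*A_n*(\Pi+v_n\otimes u_n)\to\Pi.\]
The scalar factor tends to $a$, so $N(f\otimes u_n)\to0$. By homogeneity, the bound $1$ may be replaced by any constant.

Let $(f_i)$ be an orthonormal basis of the $\mathcal P_k$-measurable functions with mean zero. For any copulas $D_n$ and $D$ we have $E_k*(D_n-D)=\sum_if_i\otimes(D_n^T-D^T)f_i$. Therefore, for every $k$,
\begin{equation}\label{eq:finite}
D_n\to D\text{ uniformly}\quad\Longrightarrow\quad E_k*D_n\to E_k*D\text{ in }\tau.
\end{equation}

Now let $\norm{C_n-C_\infty}_{(1)}\to0$. For $n\le\infty$, let $q_n(x,\cdot)$ be the quantile function of the conditional distribution $\partial_1C_n(x,\cdot)$. The map $r_n=q_n\circ(\alpha,\beta)$ preserves $m$. So $L_nf=f\circ r_n$ defines a copula whose operator is an isometry, and $C_n=R*L_n$. Moreover,
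\[\int\abs{r_n-r_\infty}dm=\int_0^1\!\!\int_0^1\abs{\partial_1C_n-\partial_1C_\infty}dx\,dy\to0,\]
so $L_n\to L_\infty$ strongly. Let shuffles of Min $S_j$ tend to $L_\infty$ uniformly, and hence strongly. Then $\ip{L_nf}{S_jf'}\to\ip f{f'}$ for all $f,f'\in L^2(m)$ as $j,n\to\infty$. So $S_j^T*L_n\to M$ weakly, hence in the Sobolev norm, and hence in $\tau$.

Let $O$ be a closed $\tau$-neighborhood of $C_\infty$. Choose $\tau$-open sets $O'\ni C_\infty$ and $O''\ni M$ with $O'*O''\subseteq O$. Choose $n_0$ such that $S_j^T*L_n\in O''$ for all $j,n\ge n_0$. For all large $k$ we have $E_k*C_\infty\in O'$. For each such $k$, since $R*S_j\to C_\infty$ uniformly, \eqref{eq:finite} provides $j\ge n_0$ with $E_k*R*S_j\in O'$. Thus
\[E_k*C_n=(E_k*R*S_j)*(S_j^T*L_n)\in O\qquad\text{for all }n\ge n_0.\]
As $k\to\infty$, the left side tends to $C_n$ in the Sobolev norm, and so in $\tau$. Hence $C_n\in O$ for all $n\ge n_0$, as desired.
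\end{proof}

\begin{cor}
Let $N$ be as in Theorem \ref{thm:norms}. For continuous random variables with copula $C_{X,Y}$, put $\delta(X,Y)=N(C_{X,Y}-\Pi)$.
\begin{enumerate}
\item One of the three measures $\xi(X,Y)$, $\xi(Y,X)$ and $\omega(X,Y)$ tends to $0$ along exactly the same sequences as $\delta$.
\item $\delta$ is not invariant under all Borel bijections of $X$ and $Y$.
\end{enumerate}
\end{cor}
\begin{proof}
Statement 1 is Theorem \ref{thm:norms} at the point $\Pi$. For statement 2, the copulas $\Pi+\epsilon_n\otimes\epsilon_n$ differ from $\Pi$ and are obtained from one another by exchanging two digits in each variable. Yet they tend to $\Pi$ in the Sobolev norm, and so in $N$.
\end{proof}

Thus, among norms that make $*$ jointly continuous, the R\'enyi invariance achieved in \cite{RSS} can be had only by giving up separability.

We end by showing that Theorem \ref{thm:norms} fails for general metrics, and that Corollary \ref{cor:char} needs the continuity of transposition. The construction is analogous to the intermediate topologies on the symmetric inverse monoid found by Bardyla et al.~\cite{BEMP}.

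\begin{exam}
For $0<t<1$, the set $\mathcal K_t=\{C\in\CC\colon\norm{C-\Pi}_{\mathrm{op}}\le t^2\}$ is closed under uniform convergence. Collapsing it to a point gives a compact metrizable space $\CC/\mathcal K_t$. Let $\tau_t$ be the separable metrizable topology generated by $\norm\cdot_{(1)}$ and by the map that sends $C$ to the class of $C*C^T$ in $\CC/\mathcal K_t$.

Since $\ip{(C*C^T)f}f=\norm{C^Tf}_2^2$, we have $C_n\to C$ in $\tau_t$ if and only if $C_n\to C$ strongly and at least one of the following holds:
\begin{itemize}
\item[(a)] $C_n^T\to C^T$ strongly;
\item[(b)] $\limsup_n\norm{C_n^Tf}_2\le t\norm f_2$ for every $f$ with mean zero.
\end{itemize}
Let $A_n\to A$ and $B_n\to B$ in $\tau_t$. If both sequences satisfy (a), so does $A_n*B_n$. In every other case $A_n*B_n$ satisfies (b). So $*$ is jointly continuous for $\tau_t$. Finally, for $0<s\le1$, the copulas $\Pi+s\,\epsilon_1\otimes\epsilon_n$ tend to $\Pi$ in $\tau_t$ exactly when $s\le t$. The topologies $\tau_t$ are therefore pairwise distinct.
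\end{exam}

\end{document}
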